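# Limits of Closest-Alternative Sampling for Pure Exploration Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study fixed-confidence pure exploration in Gaussian bandits. A cheap way to choose the next arm, used by the recent CEPE algorithm, is to read it off the closest alternative that the stopping rule has already computed. We determine how far this approach can be improved. A rule may be any randomized function of the estimate, its closest alternative, and $s$ bits of advice per step, provided that one function serves all problems and is continuous almost everywhere in the estimate. We measure it by the worst-case factor, over problems, by which its expected sample complexity exceeds the optimum as the error probability vanishes. For linear bandits in dimension $n\ge 2(s+1)$ with worst-case features, the best factor is $(n/(s+1))^{1\pm o(1)}$ as $n/(s+1)\to\infty$. Without advice, no such rule improves on the guarantee of a fixed design by more than $n^{o(1)}$. For standard bandits with $M\ge 2^s$ arms, the best factor is $\Theta(\sqrt{M/2^s})$. Without advice it is $(1/2+o(1))\sqrt M$, and sampling in proportion to the gradient attains it.**

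***Index Terms*—Pure Exploration, Efficient Sampling, Lower Bounds, Memoryless Rules, Advice**

## I. Introduction

In a fixed-confidence pure exploration problem, a learner samples the arms of a multi-armed bandit until it can answer a question about them with error probability at most $\delta$. Examples include Best Arm Identification (BAI) in standard bandits [1] and linear bandits [2], and sequential hypothesis testing [3]. As $\delta\to0$, the optimal sample complexity is governed by a game between an allocation of arm pulls and an alternative instance. Track-and-Stop [1] attains the optimum by solving this game at every step.

The usual stopping rule already solves part of the game, since it finds the alternative closest to the current estimate. The CEPE algorithm of Chandran, Reddy and Bhashyam [4], which extends a heuristic from [5], reuses this alternative and pulls the arm that best separates it from the estimate. This is a Frank–Wolfe step, and [4] proves convergence to the optimal allocations under smoothness and summability assumptions. Frank–Wolfe steps can fail on nonsmooth objectives [6], an obstacle noted for pure exploration by Ménard [7]. Existing remedies use more information: a stored weight vector [7], several nearly closest alternatives [8], or the pull counts [9]. The failure of one rule does not show that more information is needed, since a better, possibly randomized, function of the same alternative might succeed. We know of no earlier lower bound that covers all such functions.

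We consider Gaussian arms and rules that do not depend on the problem and are continuous almost everywhere in the estimate. Any further information is charged as $s$ bits of advice per step. Our bounds are asymptotic in $\delta$ and worst-case over problems, and our contributions are as follows. (1) For linear bandits with $n\ge2(s+1)$, we construct features on which every such rule loses a factor $(n/(s+1))^{1-o(1)}$, whatever stopping rule it uses. (2) We match this exponent for all features, so a bounded loss takes $\Theta(n)$ bits per step. (3) For standard bandits with $2^s\le M$, we show that the optimal loss is $\Theta(\sqrt{M/2^s})$. (4) For $s=0$, we find its leading constant $1/2$ and attain it by changing one line of CEPE.

## II. System Model

There are $M\ge2$ arms, with known features $\alpha_1,\dots,\alpha_M$ that span $\mathbb R^n$. A pull of arm $m$ returns $\langle\alpha_m,\theta\rangle$ plus independent standard Gaussian noise. In *standard bandits*, $n=M$ and the features are the coordinate vectors. In *linear bandits*, they are arbitrary.

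A *problem* consists of a set $\Theta\subset\mathbb R^n$ of instances and a measurable answer map $\mathcal C$ that is not constant on $\Theta$. We define $\mathcal C$ on all of $\mathbb R^n$ so that it can be applied to estimates. An instance $\theta\in\Theta$ is *regular* if $\mathcal C$ is constant near $\theta$. For example, a BAI instance with a unique best arm is regular.

Let $\mathcal P_M$ be the probability simplex, and let $\mathrm{Alt}(\theta)=\{\lambda\in\Theta:\mathcal C(\lambda)\ne\mathcal C(\theta)\}$. For $w\in\mathbb R_+^M$, define
$$D_m(\theta,\lambda)=\tfrac12\langle\alpha_m,\theta-\lambda\rangle^2,\qquad \psi(w,\theta)=\inf_{\lambda\in\mathrm{Alt}(\theta)}\sum_m w_mD_m(\theta,\lambda),$$
and put $\psi^*(\theta)=\max_{w\in\mathcal P_M}\psi(w,\theta)$. The function $\psi(\cdot,\theta)$ is nondecreasing, concave, homogeneous, and continuous on $\mathcal P_M$. Moreover, $\sqrt{2\psi}$ is a seminorm distance to the alternative set. For regular $\theta$, it follows that $\psi^*(\theta)>0$ and
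$$|\psi(w,\theta')-\psi(w,\theta)|\le C_\theta\|w\|_1\|\theta'-\theta\|\quad\text{for }\theta'\text{ near }\theta.\tag{1}$$

At time $t$, let $N(t)$ be the vector of pull counts and $\hat\theta(t)$ the least squares estimate. The stopping statistic is $Z(t)=\psi(N(t),\hat\theta(t))$. The *closest alternative* $\lambda^*(t)$ is a measurably chosen point in the closure of $\mathrm{Alt}(\hat\theta(t))$ that attains it.

An algorithm with stopping time $\tau_\delta$ is *$\delta$-correct* if, on every instance, it declares a wrong answer with probability at most $\delta$. If $\delta<1/2$ and $\mathbb E_\theta\tau_\delta<\infty$, the change-of-measure inequality [10, Lemma 1] gives
$$\sum_m\mathbb E_\theta[N_m(\tau_\delta)]D_m(\theta,\lambda)\ge\mathrm{kl}(\delta,1-\delta)\quad\text{for all }\lambda\in\mathrm{Alt}(\theta).\tag{2}$$
Here $\mathrm{kl}$ is the binary relative entropy, and $\mathrm{kl}(\delta,1-\delta)\sim\log(1/\delta)$. The benchmark sample complexity is therefore $\log(1/\delta)/\psi^*(\theta)$.

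## III. Closest-Alternative Sampling Rules

### A. Sampling Rule Design

An *$s$-bit rule* is a Borel map $p:\mathbb R^n\times\mathbb R^n\times\{0,1\}^s\to\mathcal P_M$, used as in Algorithm 1. It may depend on the features, but not on the problem. Its last argument is supplied by an *adviser*, which knows the problem and the entire history, may randomize, and has unlimited computing power. The advice could be a memory state, a summary of the pull counts, or the output of another optimization.

**Algorithm 1** *Sampling with an $s$-bit rule $p$*

1. Pull each arm once and set $t=M$.
2. Compute $\hat\theta(t)$, $Z(t)$ and $\lambda^*(t)$. If the stopping rule is met, declare an answer.
3. If $\min_mN_m(t)<\sqrt t$, let $A_{t+1}$ be a least pulled arm. We call this step *forced*.
4. Otherwise, receive $\sigma_t\in\{0,1\}^s$ and draw $A_{t+1}\sim p(\hat\theta(t),\lambda^*(t),\sigma_t)$ with fresh randomness.
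5. Pull $A_{t+1}$, increase $t$ by one, and return to Line 2.

Every rule is required to satisfy the following condition.

**Assumption 1.** *For each $\lambda$ and $\sigma$, the map $p(\cdot,\lambda,\sigma)$ is continuous at Lebesgue-almost every point.*

This prevents a rule from using the low-order digits of the estimate as memory, an issue that also arises for memoryless online algorithms [11].

Write $g_m(t)=D_m(\hat\theta(t),\lambda^*(t))$. CEPE is the $0$-bit rule that pulls $\arg\max_mg_m(t)$. With ties broken by index, it is locally constant outside finitely many hyperplanes for each $\lambda$, so it satisfies Assumption 1.

*Proportional rule:* In standard bandits, split the arms into at most $2^s$ groups, each of size at most $\lceil M/2^s\rceil$. The advice names a group. The rule draws an arm $m$ of that group with probability proportional to $g_m(t)$, or uniformly if these values all vanish. For $s=0$, it simply replaces the maximization in CEPE by a draw proportional to $g(t)$. It also satisfies Assumption 1.

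### B. Theoretical Analysis

A rule *achieves factor $R$* if every problem has an adviser and $\delta$-correct stopping and declaration rules such that
$$\limsup_{\delta\to0}\frac{\mathbb E_\theta\tau_\delta}{\log(1/\delta)}\le\frac R{\psi^*(\theta)}\quad\text{for all regular }\theta.$$
For given features, the *optimal factor* is the infimum of the factors achieved by $s$-bit rules. By (2), it is at least $1$. Let $R_{\rm lin}(n,s)$ be its supremum over finite spanning sets of features in $\mathbb R^n$. Let $R_{\rm std}(M,s)$ be its value for standard bandits.

**Theorem 1.** *Let $x=n/(s+1)\ge2$. For Gaussian linear bandits and rules satisfying Assumption 1,*
$$x\,2^{-16(\log_2x)^{2/3}}\le R_{\rm lin}(n,s)\le90\,x\log_2x.$$
*Also, $R_{\rm lin}(n,0)\le n$, by a rule that ignores its arguments.*

*Proof.* Section V. □

**Theorem 2.** *Let $2^s\le M$. For Gaussian standard bandits and rules satisfying Assumption 1,*
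$$\frac15\sqrt{M/2^s}\le R_{\rm std}(M,s)\le\frac{1+\sqrt{\lceil M/2^s\rceil}}2,$$
*where the upper bound comes from the proportional rule. Moreover, $R_{\rm std}(M,0)=(1/2+o(1))\sqrt M$ as $M\to\infty$.*

*Proof.* Section VI. □

**Remark 1.** Whenever one of our lower bounds exceeds $1$, the proportions $N(t)/t$ on the hard instance almost surely stay away from the optimal allocations (Lemma 3). Hence the conclusion of [4, Theorem 1] cannot be extended to all problems, for CEPE or for any other $0$-bit rule. This does not contradict that theorem, which assumes smoothness. Our hard objectives are minima of finitely many linear functions.

**Remark 2.** The hard problems test whether $\theta$ is small or belongs to a known finite set. We claim no lower bound for a single fixed problem such as BAI, to which a rule could be tailored. The features in Theorem 1 are fixed before the rule, and their number satisfies $\log_2M\le(s+1)x^{o(1)}$. That lower bound is informative only for very large $x$. For $s>0$, the upper bounds limit the information sent by the adviser, not its runtime.

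## IV. Comparison with Existing Methods

Table I summarizes the bounds. In standard bandits, the closest alternative alone reduces the guarantee of uniform sampling to about its square root, and each bit of advice is then worth about a factor $\sqrt2$. In linear bandits, it leaves the exponent of a fixed design unchanged, and $s$ bits together are worth only about a factor $s$.

| Sampling rule | Standard bandits | Linear bandits |
|---|---|---|
| Fixed uniform or G-optimal design | $\le M$ | $\le n$ |
| Any $0$-bit rule, including CEPE | $\ge(\frac12-o(1))\sqrt M$ | $\ge n^{1-o(1)}$ |
| Proportional rule, $s=0$ | $\le(1+\sqrt M)/2$ | — |
| Best $s$-bit rule | $\Theta(\sqrt{M/2^s})$ | $(n/(s+1))^{1\pm o(1)}$ |

TABLE I. WORST-CASE FACTORS IN THE SETTINGS OF THEOREMS 1 AND 2.

The methods of [7]–[9] are not $0$-bit rules, and our theorems show that a general-purpose optimal method cannot be one. The proportional rule is closest to information-directed selection [9], which uses the weights $N_m(t)g_m(t)$.

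Several of our tools come from elsewhere. Charging for advice at each step follows [12]. Isolating one distance by a signed combination of positive definite kernels is an idea from Pisier's bound on the Rademacher projection [13]. We apply it to the rank distance, whose communication complexity is studied by Fourier methods in [14], and then reduce the dimension as in [15]. The upper bound in Theorem 1 uses Barvinok's tensor method for approximating convex bodies [16].

## V. Proof of Theorem 1

### A. Preliminary Lemmas

The three lemmas below are also used in Section VI.

**Lemma 1.** *At most $M(\sqrt t+1)$ of the first $t$ pulls are initial or forced. There are $c,t_0>0$, depending only on the features, such that for $t\ge t_0$,*
$$\mathbb P_\theta\big(\|\hat\theta(t)-\theta\|>t^{-1/8}\big)\le2Mt\,e^{-ct^{1/4}}.$$

*Proof.* Each such pull increments a count that is below $\sqrt t$, which proves the first claim.

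Let $t'<t$ be the last unforced step, or $0$ if there is none. Then $\min_mN_m(t)\ge\sqrt{t'}+\lfloor(t-t'-1)/M\rfloor$, which is at least $\sqrt t/2$ for large $t$. Let $e_m(t)$ be the average noise observed on arm $m$. Least squares is an orthogonal projection, so
$$\sum_mN_m(t)\langle\alpha_m,\hat\theta(t)-\theta\rangle^2\le\sum_mN_m(t)e_m(t)^2.\tag{3}$$
Since the features span, an error above $t^{-1/8}$ forces $N_m(t)e_m(t)^2\ge2ct^{1/4}$ for some $m$. Apply the Gaussian tail bound to each $m$ and each possible value of $N_m(t)$. □

Let $p_t$ be the conditional law of $A_{t+1}$ given the history before $\sigma_t$ is sent. Let $E_T$ be the event that

- $\|\hat\theta(t)-\theta\|\le t^{-1/8}$ for $\sqrt T\le t\le T$, and
- $\|N(t)-\sum_{t'<t}p_{t'}\|_\infty\le T^{2/3}$ for $t\le T$.

Lemma 1 and Azuma's inequality give $\sum_T\mathbb P_\theta(E_T^c)<\infty$.

**Lemma 2.** *There are $\delta$-correct stopping and declaration rules with the following property. If $\theta$ is regular, $\gamma>0$, and $\psi(N(T),\theta)\ge(\gamma-o(1))T$ uniformly on $E_T$, then $\limsup_{\delta\to0}\mathbb E_\theta\tau_\delta/\log(1/\delta)\le1/\gamma$.*

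*Proof.* For a universal constant $C$, put
$$\beta(\delta,t)=\log\tfrac1\delta+M\log(4\log\tfrac1\delta+1)+6M\log(\log t+3)+CM.$$
By [7, Proposition 1], with probability at least $1-\delta$ we have $\frac12\sum_mN_m(t)e_m(t)^2<\beta(\delta,t)$ for all $t\ge M$. Stop when $Z(t)\ge\beta(\delta,t)$ and declare $\mathcal C(\hat\theta(t))$. A wrong answer means that $\theta\in\mathrm{Alt}(\hat\theta(t))$, so (3) proves $\delta$-correctness.

Fix $\varepsilon>0$. By (1), for small $\delta$ we have $E_T\subset\{\tau_\delta\le T\}$ whenever $T\ge(1+\varepsilon)\log(1/\delta)/\gamma$. Summing $\mathbb P_\theta(\tau_\delta>T)$ over $T$ completes the proof. □

The next lemma turns the lower bounds into finite questions. Write $G(m,\lambda)=\langle\alpha_m,\lambda\rangle^2$.

**Lemma 3.** *Let $\Lambda_0\subset\mathbb R^n$ be finite, and let $a,v>0$. Suppose that for every table $q:\Lambda_0\times\{0,1\}^s\to\mathcal P_M$ there are an arm $h$ and a distribution $\mu$ with support $\Lambda\subset\Lambda_0$ such that, for all $\lambda\in\Lambda$ and all $\sigma$,*
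$$G(h,\lambda)\ge a,\qquad\sum_mq_m(\lambda,\sigma)\,\mathbb E_{\lambda'\sim\mu}G(m,\lambda')\le v.\tag{4}$$
*Then no $s$-bit rule achieves a factor below $a/v$.*

*Proof.* Fix a rule $p$ and $\varepsilon\in(0,a/2)$. Let $\rho$ be half the least norm of a nonzero point of $\Lambda_0$. By Assumption 1, we can choose $\theta$ with $\|\theta\|<\rho$ such that, for all $\lambda\in\Lambda_0$, $\sigma$ and $m$, the map $p(\cdot,\lambda,\sigma)$ is continuous at $\theta$ and $|D_m(\theta,\lambda)-G(m,\lambda)/2|\le\varepsilon$.

Apply the hypothesis to $q=p(\theta,\cdot,\cdot)$. Since $a>0$, we have $0\notin\Lambda$. Consider the problem
$$\Theta=\{\theta':\|\theta'\|<\rho\}\cup\Lambda,\qquad\mathcal C(\theta')=\mathbb 1\{\|\theta'\|\ge\rho\}.$$
The instance $\theta$ is regular, with $\mathrm{Alt}(\theta)=\Lambda$. Pulling only $h$ shows that $\psi^*(\theta)\ge a/2-\varepsilon$.

Put $\bar D(m)=\mathbb E_{\lambda'\sim\mu}D_m(\theta,\lambda')$. Suppose that step $t$ is unforced and that $\hat\theta(t)$ lies in a sufficiently small fixed neighborhood of $\theta$. Then $\lambda^*(t)\in\Lambda$. By continuity and (4), the conditional mean of $\bar D(A_{t+1})$ is at most $v/2+2\varepsilon$, whatever the advice.

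By Lemma 1 and Jensen's inequality, the expected number of other steps before stopping is $O(1+\sqrt{\mathbb E_\theta\tau_\delta})$, uniformly over advisers and $\delta$. We may assume $\mathbb E_\theta\tau_\delta<\infty$. Averaging (2) over $\mu$ gives
$$\mathrm{kl}(\delta,1-\delta)\le(v/2+2\varepsilon)\mathbb E_\theta\tau_\delta+O\big(1+\sqrt{\mathbb E_\theta\tau_\delta}\big).$$
Any achieved factor is therefore at least $(a-2\varepsilon)/(v+4\varepsilon)$, and $\varepsilon$ is arbitrary.

The same conditional bound, with the Borel–Cantelli lemma and the martingale strong law, gives $\limsup_t\psi(N(t)/t,\theta)\le v/2+2\varepsilon$ almost surely. This justifies Remark 1. □

### B. Lower Bound

We need an arm $h$ that is informative against every alternative in $\Lambda$. A single alternative, even with $s$ bits of advice, must not reveal any arm that is useful against most of the others. We build this structure over $\mathbb F_2$ and then embed it in $\mathbb R^n$.

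If $\log_2x<300$, the claimed bound is at most $1$. Otherwise, let $d\ge5$ be the largest integer with $d^3+7d^2\le\log_2x$, and set
$$k=d^2+6,\quad\ell=s+4d^3,\quad L=2^{d^2}\ell,\quad J=2^{2d^3},\quad\eta=2^{-d(d-1)/2}.$$

*Step 1: A polynomial that isolates rank one.* Define
$$F(y)=\prod_{i=1}^d\frac{2^{i+1}y-1}{2^i-1},$$
and let $K$ be the sum of the absolute values of its coefficients. Then $F(1/2)=1$, $|F|\le K$ on $[0,1]$, and $1\le K\le5^d$. Hence
$$K/\eta\le2^{d(d+5)/2}\le2^{d^2}.\tag{5}$$
For every integer $r\ge2$, we have $|F(2^{-r})|\le\eta$. Indeed, one factor vanishes if $r\le d+1$. For larger $r$, the $i$th factor has absolute value at most $2^{-(i-1)}$.

Let $\mathbb G=(\mathbb F_2^{k\times k})^L$, and for $A=(A_1,\dots,A_L)\in\mathbb G$ define
$$\Phi(A)=\Big(\frac1L\sum_{l=1}^LF\big(2^{-\operatorname{rank}A_l}\big)\Big)^d.$$

*Step 2: The features.* For uniform $y,z\in\mathbb F_2^k$, we have
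$$\mathbb E(-1)^{y^\top A_lz}=\mathbb P(A_lz=0)=2^{-\operatorname{rank}A_l}.$$
Thus $2^{-\operatorname{rank}A_l}$ is an average of characters of $\mathbb G$. The $\ell_1$ norm of Fourier coefficients is subadditive and submultiplicative. Therefore $\Phi=\sum_\chi\hat\Phi(\chi)\chi$ with $\kappa:=\sum_\chi|\hat\Phi(\chi)|\le K^d$. The unit vectors
$$a_A=\Big(\sqrt{|\hat\Phi(\chi)|/\kappa}\,\chi(A)\Big)_\chi,\qquad b_U=\Big(\operatorname{sgn}\hat\Phi(\chi)\sqrt{|\hat\Phi(\chi)|/\kappa}\,\chi(U)\Big)_\chi$$
satisfy $\kappa\langle a_A,b_U\rangle=\Phi(A+U)$.

Let $M=|\mathbb G|=2^{Lk^2}$ and $\varepsilon_0=(\eta/K)^d<1$. Let $\Pi$ have $n$ rows and independent $N(0,1/n)$ entries. The chi-squared tail bound gives, for any $y\ne0$,
$$\mathbb P\big(\big|\|\Pi y\|^2-\|y\|^2\big|\ge\varepsilon_0\|y\|^2\big)\le2e^{-n\varepsilon_0^2/8}.$$
For $d\ge5$ we have $64d^3(d^2+6)^2\le2^{d^2}$. Together with (5) and $\ell\le4d^3(s+1)$, this gives
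$$16Lk^2\varepsilon_0^{-2}\le(s+1)2^{2d^2}\,2^{d^3+5d^2}\le n.$$
Thus $4M^2e^{-n\varepsilon_0^2/8}<1$, and some $\Pi$ preserves the squared norms of all nonzero vectors $a_A\pm b_U$ with relative error below $\varepsilon_0$. Set $\alpha_A=\Pi a_A$ and $\lambda_U=\kappa\Pi b_U$. By polarization,
$$|\langle\alpha_A,\lambda_U\rangle-\Phi(A+U)|<\kappa\varepsilon_0\le\eta^d\quad\text{for all }A,U.\tag{6}$$

Maximality of $d$ gives
$$\log_2x<(d+1)^3+7(d+1)^2\le d^3+14d^2.\tag{7}$$
In particular, $\log_2n\le s+4d^3\le\log_2M$. Since (6) is strict, we can perturb the $\alpha_A$ so that they span $\mathbb R^n$ and (6) still holds. These are the features, and $\Lambda_0=\{\lambda_U:U\in\mathbb G\}$.

Call $A$ *close* to $U$ if at least $\ell$ blocks of $A+U$ have rank at most one. If $A$ is not close to $U$, the average in the definition of $\Phi(A+U)$ has absolute value at most $\eta+K\ell/L\le2\eta$. Hence (6) gives
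$$\begin{aligned}
G(A,\lambda_U)&\ge1/4&&\text{if every block of }A+U\text{ has rank one},\\
G(A,\lambda_U)&\le4(2\eta)^{2d}&&\text{if }A\text{ is not close to }U,\\
G(A,\lambda_U)&\le4K^{2d}&&\text{always}.
\end{aligned}\tag{8}$$

*Step 3: Two random rank-one steps.* Let $X,X'$ be independent matrices of the form $yz^\top$, with $y,z$ independent and uniform on $\mathbb F_2^k\setminus\{0\}$. We claim that every fixed matrix $B$ satisfies
$$\mathbb P\big(\operatorname{rank}(B+X+X')\le1\big)\le\frac7{2^k-1}\le2^{-d^2-3}.\tag{9}$$
The matrix $B'=B+X$ is zero with probability at most $1/(2^k-1)$. Condition on a nonzero $B'$. For $B'+yz^\top$ to have rank at most one, $B'$ must have rank at most two. In addition, $y$ must lie in its column space or $z$ in its row space, since otherwise the rank increases. This has probability at most $6/(2^k-1)$, which proves (9).

*Step 4: Hiding the informative arm.* Fix a table $q$. Draw $H$ uniformly from $\mathbb G$. Independently draw $Y_1,\dots,Y_J\in\mathbb G$, whose blocks are all independent copies of $X$. Put $U_j=H+Y_j$.

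For $i\ne j$, the element $U_i$ is independent of $(Y_i,Y_j)$, and
$$A+U_j=(A+U_i)+Y_i+Y_j.$$
By (9) and the independence of the blocks, every arm $A$ satisfies
$$\mathbb P(A\text{ is close to }U_j\mid U_i)\le\binom L\ell2^{-(d^2+3)\ell}\le(e/8)^\ell\le2^{-\ell}.$$
Consequently, the quantity
$$W=\sum_\sigma\sum_{i\ne j}\ \sum_{A\text{ close to }U_j}q_A(\lambda_{U_i},\sigma)$$
has mean at most $2^sJ^22^{-\ell}=1$. Fix an outcome with $W\le1$.

Take $h=H$, and let $\mu$ be the law of $\lambda_{U_j}$ for uniform $j\in[J]$. By (8), the first condition in (4) holds with $a=1/4$. For the second, we separate the pairs that are not close, the term $j=i$, and the remaining close pairs. For all $i$ and $\sigma$,
$$\sum_Aq_A(\lambda_{U_i},\sigma)\frac1J\sum_jG(A,\lambda_{U_j})\le4(2\eta)^{2d}+\frac{4K^{2d}(1+W)}J\le5(2\eta)^{2d},$$
where we used $K^{2d}/J\le\eta^{2d}$, a consequence of (5). Lemma 3 and (7) now give
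$$R_{\rm lin}(n,s)\ge\frac{2^{d^3-d^2-2d}}{20}\ge2^{d^3-2d^2}\ge x\,2^{-16d^2}\ge x\,2^{-16(\log_2x)^{2/3}}.$$

### C. Upper Bound

We use the Kiefer–Wolfowitz theorem [17, Theorem 21.1]. For finitely many vectors $v_m$ spanning a space of dimension $D$, there is a distribution $\pi$, supported on at most $D(D+1)/2$ of them, such that $\langle v_m,y\rangle^2\le D\sum_i\pi_i\langle v_i,y\rangle^2$ for all $m$ and $y$.

We first find a Markov kernel $Q$ on the arms and a number $R$ such that
$$\langle\alpha_m,y\rangle^2\le R\sum_iQ(i\mid m)\langle\alpha_i,y\rangle^2\quad\text{for all }m,y.\tag{10}$$
Let $\xi=\log_2x\ge1$ and $r=\lfloor(s+1)/(16\xi)\rfloor$.

*Case 1: $r=0$.* Apply the theorem to the features, and take $Q(\cdot\mid m)=\pi$ and $R=n<16x\xi$. The rule draws from $\pi$ and ignores its arguments. This case includes $s=0$.

*Case 2: $r\ge1$.* Put $R=e(1+n/r)$. Since $r\ge(s+1)/(32\xi)$, we have $R\le90x\xi$, and hence $\log_2R\le7.5\xi$. The tensors $\alpha_m^{\otimes r}$ span a space of dimension at most $\binom{n+r-1}r\le R^r$. The theorem applied to them gives a support $\mathcal B$ with
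$$\log_2|\mathcal B|\le2r\log_2R\le15(s+1)/16\le s.$$
Testing against $y^{\otimes r}$ shows that $|\langle\alpha_m,y\rangle|\le\sqrt R\max_{i\in\mathcal B}|\langle\alpha_i,y\rangle|$ for all $y$. By separation, $\alpha_m/\sqrt R$ is a convex combination of the vectors $\pm\alpha_i$, $i\in\mathcal B$. Jensen's inequality gives (10) with $Q$ supported on $\mathcal B$. The advice names an arm of $\mathcal B$, and the rule pulls it.

Let $w_t$ maximize $\psi(\cdot,\hat\theta(t))$ on $\mathcal P_M$. In Case 2, the adviser draws the arm from $w_tQ$. In both cases, $p_t=w_tQ$ at unforced steps, so (10) gives $\psi(p_t,\hat\theta(t))\ge\psi^*(\hat\theta(t))/R$.

On $E_T$, Lemma 1 and (1) show that $\psi(p_t,\theta)\ge\psi^*(\theta)/R-o(1)$ for all but $o(T)$ steps $t<T$. Concavity and uniform continuity on $\mathcal P_M$ give $\psi(N(T)/T,\theta)\ge\psi^*(\theta)/R-o(1)$. Lemma 2 completes the proof. □

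## VI. Proof of Theorem 2

For both lower bounds, $\Lambda_0$ consists of the indicator vectors of the $k$-subsets $S\subset[M]$. We identify each vector with its set, so that $G(m,S)=\mathbb 1\{m\in S\}$.

### A. Lower Bound for General $s$

Take $k=\lceil\sqrt{2^sM}\rceil\le M$ and fix a table $q$. Every $S$ satisfies $\sum_{i\in S}\max_\sigma q_i(S,\sigma)\le2^s$. Hence, for some arm $h$, the mean of $\max_\sigma q_h(S,\sigma)$ over the sets $S\ni h$ is at most $2^s/k$. By Markov's inequality, this quantity is at most $2^{s+1}/k$ for at least half of these sets. Let $\mu$ be uniform on them.

Each $m\ne h$ belongs to a $\mu$-random set with probability at most $2(k-1)/(M-1)\le2k/M$. Thus (4) holds with $a=1$ and
$$v=2^{s+1}/k+2k/M\le5\sqrt{2^s/M}.$$
Lemma 3 gives the bound.

### B. Sharp Lower Bound for $s=0$

Take $k=\lfloor\sqrt M\rfloor$ and $B=k^{1/5}$, with $M$ large, and fix a table $q$. Let $\mathcal N$ be the polytope of laws $\nu$ of pairs $(S,I)$ with $I\in S$ such that $S$ is a uniform $k$-set, $I$ is uniform on $[M]$, and $\nu(i\mid S)\le B/k$ for all $i$ and $S$. It is nonempty, since $I$ may be uniform in $S$. Define
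$$y_i^\nu(m)=\nu(m\in S\mid I=i),\qquad c_\nu(S,i)=\sum_mq_m(S)\,y_i^\nu(m).$$
Both are linear in $\nu$. The correspondence $\nu\mapsto\arg\min_{\nu'\in\mathcal N}\mathbb E_{\nu'}c_\nu(S,I)$ has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $\nu$. We now write $y_i$ and $c$ for its two functions.

By linear programming duality, there are multipliers $\pi_i$ for the constraints on the law of $I$ such that, for each $S$, the distribution $\nu(\cdot\mid S)$ minimizes the mean of $c(S,i)-\pi_i$ subject only to the caps $B/k$. Choose $h$ with the smallest $\pi_h$.

Suppose $\nu(S,h)>0$. At least $k(1-1/B)$ elements $i\in S$ are strictly below their cap. Mass can be moved from $h$ to any such $i$, so $c(S,h)\le c(S,i)+\pi_h-\pi_i\le c(S,i)$. Therefore
$$k(1-1/B)\,c(S,h)\le\sum_{i\in S}c(S,i)\le1+\max_m\sum_{i\in S\setminus\{m\}}y_i(m).\tag{11}$$

For fixed $m$, the uniform marginals give $\sum_iy_i(m)=k$. For $i\ne m$, the caps give $y_i(m)\le B(k-1)/(M-1)\le B/k$. For uniform $S$, the sum $\sum_{i\in S\setminus\{m\}}y_i(m)$ thus has mean at most $k^2/M\le1$. By Hoeffding's inequality for sampling without replacement [18], it exceeds $1+1/B$ with probability at most $e^{-2k/B^4}=e^{-2B}$.

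Call $S$ *bad* if this happens for some $m$. Then $\nu(S\text{ is bad}\mid I=h)\le M^2e^{-2B}=o(1)$. Let $\mu$ be the law of $S$ given that $I=h$ and $S$ is not bad. By (11), condition (4) holds with $a=1$ and
$$v=\frac{2+1/B}{k(1-1/B)(1-M^2e^{-2B})}=\frac{2+o(1)}{\sqrt M}.$$
Lemma 3 gives $R_{\rm std}(M,0)\ge(1/2-o(1))\sqrt M$.

### C. Upper Bound

*Step 1: The adviser.* Let $b=\lceil M/2^s\rceil$ and $\varepsilon\in(0,1)$. Let $w(\theta')$ maximize $\psi(w,\theta')e^{-\varepsilon\|w\|^2}$ over those $w\in\mathcal P_M$ with all $w_m\ge\varepsilon/M$. Near a regular $\theta$, the logarithm of this objective is strictly concave, so the maximizer is unique and continuous in $\theta'$. Write $w=w(\theta)$. Comparison with a mixture of an optimal allocation and the uniform one gives
$$\psi_0:=\psi(w,\theta)\ge(1-\varepsilon)e^{-\varepsilon}\psi^*(\theta).$$

Let $c_m(\theta')$ be the average of $w(\theta')$ over the group containing $m$. The adviser names a group with probability proportional to the sum of $c_m(\hat\theta(t))g_m(t)$ over that group, or arbitrarily if $g(t)=0$. At unforced steps with $g(t)\ne0$, the probability of pulling $m$ is then proportional to $c_m(\hat\theta(t))g_m(t)$. For $s=0$, there is one group and no advice is needed.

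Put $c=c(\theta)\in\mathcal P_M$ and $\langle y,y'\rangle_c=\sum_my_my'_m/c_m$. Groups have size at most $b$, so $\|w\|_c^2\le b$. For $y\in\mathcal P_M$, let $\rho=\|y-c\|_c$, so that $\|y\|_c^2=1+\rho^2$. The Cauchy–Schwarz and arithmetic–geometric mean inequalities give
$$\langle y,w\rangle_c=1+\langle y-c,w-c\rangle_c\le1+\rho\sqrt{b-1}\le\frac{1+\sqrt b}2\|y\|_c^2.\tag{12}$$

*Step 2: A one-step inequality.* Let $z(t)=\psi(N(t),\theta)$. Work on $E_T$, and consider an unforced step $t\in[\sqrt T,T]$ and any $t'\le t$. We have $\langle g(t),y\rangle\ge\psi(y,\hat\theta(t))$ for all $y\ge0$, with equality at $y=N(t)$. By (1),
$$0\le\langle g(t),N(t)-N(t')\rangle\le z(t)-z(t')+o(T),\qquad\langle g(t),w\rangle\ge\psi_0-o(1).$$
The vector $p_t$ is within $o(1)$ of the distribution $\tilde p_t$ proportional to $(c_mg_m(t))_m$. Moreover, $\langle\tilde p_t,y\rangle_c=\langle g(t),y\rangle/\langle g(t),c\rangle$. Hence, uniformly in $t$ and $t'$,
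$$\psi_0\langle p_t,N(t)-N(t')\rangle_c\le\big(z(t)-z(t')\big)\langle p_t,w\rangle_c+o(T).\tag{13}$$
At the remaining $o(T)$ steps, both sides are $O(T)$.

*Step 3: Passing to the limit.* We claim that $z(T)/T\ge2\psi_0/(1+\sqrt b)-o(1)$ uniformly on $E_T$. Otherwise, take a sequence $T\to\infty$ and outcomes in $E_T$ that violate this by a fixed amount.

The functions $u\mapsto\int_0^up_{\lfloor u'T\rfloor}\,du'$ are uniformly Lipschitz on $[0,1]$. Along a subsequence, they converge uniformly to a Lipschitz path $y$. Their derivatives converge weak-$*$ to $\dot y$, which lies in $\mathcal P_M$ almost everywhere. By the definition of $E_T$, the functions $N(\lfloor uT\rfloor)/T$ also converge uniformly to $y$. By Helly's theorem, we may further assume that the bounded nondecreasing functions $z(\lfloor uT\rfloor)/T$ converge pointwise, and thus in $L^1$, to a nondecreasing function $\zeta\ge0$.

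Fix $0<u_0<u_1\le1$. Sum (13) over $u_0T\le t<u_1T$ with $t'=\lfloor u_0T\rfloor$, divide by $T^2$, and take the limit. This gives
$$\frac{\psi_0}2\|y(u_1)-y(u_0)\|_c^2\le\int_{u_0}^{u_1}\big(\zeta(u)-\zeta(u_0)\big)\langle\dot y(u),w\rangle_c\,du.$$
Almost every $u_0$ is both a Lebesgue point of $\dot y$ and a point of differentiability of $\zeta$. At such a point, divide by $(u_1-u_0)^2/2$ and let $u_1\downarrow u_0$ to obtain
$$\psi_0\|\dot y(u_0)\|_c^2\le\zeta'(u_0)\langle\dot y(u_0),w\rangle_c.$$
By (12), $\zeta'\ge2\psi_0/(1+\sqrt b)$ almost everywhere. Since $\zeta$ is nondecreasing, $\zeta(1)\ge\int_0^1\zeta'\ge2\psi_0/(1+\sqrt b)$. This contradicts the choice of the sequence and proves the claim.

By Lemma 2, the proportional rule achieves the factor $e^\varepsilon(1+\sqrt b)/(2(1-\varepsilon))$. Letting $\varepsilon\to0$ completes the proof. □

## VII. Conclusion

We have determined the worst-case asymptotic cost of choosing arms from the stopping rule's closest alternative, for Gaussian arms and problem-independent rules satisfying Assumption 1. In standard bandits without advice, sampling in proportion to the gradient is optimal within this class to first order, and it loses a factor of about $\sqrt M/2$. In linear bandits, every such rule without advice loses $n^{1-o(1)}$ on suitable features, and a bounded loss takes a linear number of advice bits per step. The subpolynomial gap in Theorem 1 and the leading constant in Theorem 2 for $s>0$ remain open.
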